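# One coherent resonance per adaptation channel in Gaussian rank-one recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Miller, and Fiete studied rank-one rate networks with firing-rate-driven adaptation. They argued from the single-neuron response that adaptation channels of the same sign share one resonant band. We ask how far this conclusion extends to the coherent population mode. If all channels are slower than the membrane and their total strength is below an explicit bound, the coherent mode has at most one resonance, for any number of channels. Without these assumptions, every channel can add one. At infinite size, with Gaussian loadings and no random connectivity, any $K$ frequencies can be made simultaneous Hopf frequencies using exactly $K$ positive channels. The construction uses strong coupling, tuned parameters, and $K-1$ channels faster than the membrane. Both channel counts are optimal in its strong-coupling limit. Near such bifurcations, $2d$ channels produce an attracting $d$-dimensional torus, and $d^2+4d$ channels make the powers of $d$ small-amplitude rhythms approximate any prescribed Lotka–Volterra system.

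## I. Introduction

Spike-frequency adaptation acts on many timescales within a single neuron [1,2]. It supplies delayed negative feedback, which can turn recurrent excitation into a population rhythm. Whether several adaptation currents can give one population several independent rhythms is less clear, because they share the same drive and all have the same sign.

Existing theory locates the sources of multiple rhythms elsewhere. In low-rank networks without adaptation, the rank limits the dimension of the dynamics, and general dynamics are obtained with higher rank and several cell populations [3,4]. In random networks, adaptation produces a resonance [5,6], and network fluctuations occupy the bands already preferred by an isolated unit [5]. Zheng, Miller, and Fiete [7] combined rank-one connectivity with firing-rate-driven adaptation and found a Hopf bifurcation of the coherent mode. For $K$ channels, they showed that the phase of the single-neuron response vanishes at no more than one positive frequency. They concluded that additional channels reshape the resonant band without each contributing a peak.

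The present work proves a single-resonance theorem for the coherent mode, in a range that includes the parameters of Ref. [7]. We then show that, outside this range, the same model can have $K$ resonances at arbitrary frequencies. The loadings remain Gaussian, the connectivity remains rank one, and all neurons have the same intrinsic parameters. The additional resonances are collective. Firing-rate-driven adaptation is weighted by the gain of each neuron, so neurons at different operating points filter their common input differently.

We use three ideas from other fields. The first is the free infinite divisibility of beta prime distributions, proved by Hasebe [8] with a continuation method that builds on Ref. [9]. The second is multipoint Padé approximation of Stieltjes functions [10]. The third is the realization of vector fields on center manifolds [11]. The closest precedents we know for our statements concern scalar delay equations, where several delays with coefficients of unrestricted sign realize prescribed Hopf frequencies and normal forms [12,13]. Here every channel strength must be positive, and the nonlinearity and the form of the loading distribution are fixed.

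## II. Model

We use the multichannel model of Ref. [7], with time measured in membrane time constants:

$$
\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j)-\sum_{k=0}^{K-1}a_i^{(k)},\qquad
\tau_k\dot a_i^{(k)}=-a_i^{(k)}+\beta_k\phi(x_i). \tag{1}
$$

Here $\phi=\tanh$, $\beta_k,\tau_k>0$, and $J_{ij}=gW_{ij}/\sqrt N+m_in_j/N$ with standard Gaussian $W_{ij}$. The pairs $(m_i,n_i)$ are independent copies of a centered Gaussian vector. We normalize $\mathbb E[m^2]=1$ and write

$$
\lambda=\mathbb E[nm],\qquad \beta=\sum_k\beta_k,\qquad A(s)=\sum_k\frac{\beta_k}{1+\tau_ks}.
$$

Unless stated otherwise, $g=0$ and $N=\infty$. Writing $x(m)=mu-v(m)$, the mean-field equations are

$$
\begin{gathered}
\dot u=-u+\kappa,\qquad \kappa=\lambda\,\mathbb E[m\,\phi(mu-v)],\\
\dot v=-v+\sum_ka^{(k)},\qquad \tau_k\dot a^{(k)}=-a^{(k)}+\beta_k\phi(mu-v).
\end{gathered}\tag{2}
$$

For $u>0$ this is a smooth differential equation on $\mathbb R\times(C_b^1)^{K+1}$, where $C_b^1$ denotes bounded functions of $m$ with bounded continuous derivative. Smoothness follows from the exponential decay of the derivatives of $\phi$.

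At a coherent fixed point $\kappa^*>0$, let $\psi=\tanh x^*$ be the firing rate and $r=1/c=1/(1-\psi^2)$ the inverse gain. As in Ref. [7],

$$
\operatorname{artanh}\psi+\beta\psi=m\kappa^*,\qquad \lambda\,\mathbb E\Big[\frac1{r+\beta}\Big]=1. \tag{3}
$$

The single-neuron characteristic function is $D(s;c)=1+s+cA(s)$. The coherent loop gain is

$$
L(s)=\lambda\,\mathbb E[m^2R(s)],\qquad R(s)=\frac{c}{D(s;c)}=\frac1{r(1+s)+A(s)}. \tag{4}
$$

A *coherent resonance* is a zero of $1-L$ in the upper half-plane $\mathbb C^+$.

Since $\operatorname{Re}A\ge0$ for $\operatorname{Re}s\ge0$, the linearization of Eq. (2) with $\kappa$ held fixed is exponentially stable. Restoring $\kappa$ is a rank-one perturbation with determinant $1-L$. The spectrum in $\operatorname{Re}s\ge0$ therefore consists of the zeros of $1-L$, with multiplicity. The rest of the spectrum is separated from the imaginary axis.

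## III. Resonances and rhythms

We first state the three results.

**Theorem 1 (a single resonance).** Let $K$ be arbitrary.

(a) For every $c\in(0,1]$, the single-neuron response $|D(i\omega;c)|^{-2}$ has exactly one local maximum on $\omega\ge0$.

(b) Suppose that $\tau=\min_k\tau_k>1$ and

$$
\beta<\frac{(\tau-1)^2}{4\tau}. \tag{5}
$$

Then there is at most one coherent resonance, counted with multiplicity. The same holds for any loop gain $\int c\,D(s;c)^{-1}d\mu(c)$ with $\mu$ a finite positive measure on $(0,1]$.

For the value $\tau=30$ used in Ref. [7], condition (5) covers all $\beta\le7$.

**Theorem 2 (one resonance per channel).** Let $\omega_1,\dots,\omega_K$ be distinct positive numbers.

(a) For every sufficiently large $\beta$, there is a network (2) with $K$ channels of total strength $\beta$ whose coherent fixed point has simple eigenvalues $\pm i\omega_1,\dots,\pm i\omega_K$ and no other spectrum in $\operatorname{Re}s\ge0$. It has $\lambda\asymp\beta^{3/2}$, one slow channel with $\tau_0\asymp\beta$, and $K-1$ channels with $\tau_k<1$.

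(b) In the strong-coupling limit of Sec. V, a network in which $K_f$ channels have $\tau_k\le1$ has at most $K_f+1\le K$ distinct coherent resonances.

The eigenvalues in (a) can also be placed at $-\delta\pm i\omega_j$ for small $\delta>0$. The fixed point is then stable. The factor $|1-L(i\omega)|^{-2}$, which shapes the overlap spectrum in Ref. [7], has a peak of height $\asymp\delta^{-2}$ near every $\omega_j$.

**Theorem 3 (self-sustained rhythms).** Let $d\ge1$.

(a) Fix $e\in\mathbb R^d$, a real $d\times d$ matrix $B$, and a tolerance. There are a matrix $B'$ within that tolerance of $B$, rationally independent frequencies $\omega_j$, a constant $C>0$, and networks (2) with $d^2+4d$ channels, indexed by a sequence $\delta\downarrow0$, with the following property. Each has a locally invariant, locally attracting manifold of dimension $2d$ on which

$$
\begin{gathered}
\kappa=\kappa^*+C\sqrt\delta\sum_j\sqrt{I_j}\cos\theta_j+O(\delta),\qquad \dot\theta_j=\omega_j+O(\delta),\\
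\dot I_j=\delta\Big[I_j\Big(e_j+\sum_lB'_{jl}I_l\Big)+o(1)\Big].
\end{gathered}\tag{6}
$$

The errors are uniform in $C^1$ for $I$ in compact subsets of $(0,\infty)^d$.

(b) There is a network (2) with $2d$ channels that has an attracting, normally hyperbolic invariant $d$-torus contained in the well $\kappa>0$.

The networks in Theorem 3 also have strong coupling, with all but one channel faster than the membrane.

Section IV proves Theorem 1. Section V derives the limiting gain distribution and proves Theorem 2(b). Section VI constructs the channels, and Sec. VII derives the nonlinear dynamics. Section VIII treats finite size and random connectivity.

## IV. Slow channels and the single resonance

This section proves Theorem 1. Merge channels with equal time constants and write $A(s)=\sum_kb_k/(s+p_k)$, where $p_k=1/\tau_k$ and $b_k=\beta_k/\tau_k$.

Partial fractions of the even function $D(s;c)D(-s;c)$ give

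$$
|D(i\omega;c)|^2=\omega^2+\text{const}+\sum_k\frac{2c\,b_kp_kD(p_k;c)}{p_k^2+\omega^2}.
$$

This is strictly convex in $\omega^2$ and tends to infinity, which proves (a).

For (b), set $p_*=(1+1/\tau)/2$. Condition (5) gives

$$
D(-p_*;c)\ge1-p_*-\frac{\beta}{p_*\tau-1}>0,
$$

whereas $D(-1;c)<0$. Thus $D$ has an upward zero crossing in $(-1,-p_*)$. It has a downward crossing between $-p_*$ and its leftmost pole, and one between each pair of consecutive poles. These crossings account for all $K+1$ zeros $z_j$, so all are simple and

$$
\frac{s+p_*}{D(s;c)}=1+\sum_j\frac{z_j+p_*}{D'(z_j;c)}\,\frac1{s-z_j}.
$$

Every coefficient in the sum is negative. This function therefore maps $\mathbb C^+$ into itself. Averaging over $c$ shows that $(s+p_*)L(s)-p_*$ does too.

The resonances are exactly the fixed points of this last map. It is bounded as $s\to i\infty$, so it is not the identity. By the Schwarz lemma it has at most one fixed point, and its derivative there is not $1$. ∎

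If all gains are equal, the resonance condition is $s=\text{const}-cA(s)$. The right side again maps $\mathbb C^+$ into itself, so there is at most one resonance for any time constants and strengths. Multiple resonances therefore require heterogeneous gains.

## V. Strong-coupling limit and gain statistics

### A. Limiting loop gain

We first find a limit in which the gain distribution is explicit. Fix positive numbers $M$, $b_0$, and $b_k,p_k$ for $1\le k<K$. For large $\beta$, set

$$
\beta_k=\frac{b_k}{p_k},\quad \tau_k=\frac1{p_k}\quad(k\ge1),\qquad
\beta_0=\beta-\sum_{k\ge1}\beta_k,\quad \tau_0=\frac{\beta_0}{b_0},\qquad
\kappa^{*2}=\frac{\beta^3}{3M}, \tag{7}
$$

and define $\lambda$ by Eq. (3). The kernel $A$ converges to

$$
A_\infty(s)=\frac{b_0}s+\sum_{k\ge1}\frac{b_k}{s+p_k}.
$$

Write $z=1+s$. Changing variables with $\kappa^*dm=(r+\beta)\,d\psi$ gives the exact expression $L=(M/z)\,\mathcal G_\beta(A/z)$, where

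$$
\mathcal G_\beta(w)=\frac{\displaystyle\int_0^1 3\Big(\psi+\frac{\operatorname{artanh}\psi}{\beta}\Big)^2\,\frac{1+r/\beta}{w+r}\,e^{-m^2/2}\,d\psi}{\displaystyle\int_0^1e^{-m^2/2}\,d\psi}. \tag{8}
$$

At fixed $\psi$ we have $m\to0$. Dominated convergence gives $\lambda^2\sim\pi\beta^3/(6M)$ and

$$
\mathcal G_\beta(w)\to\mathcal G(w)=\int_1^\infty\frac{f(r)\,dr}{w+r},\qquad f(r)=\tfrac32(r-1)^{1/2}r^{-5/2}. \tag{9}
$$

Convergence is locally uniform in $w\notin(-\infty,-1]$ and $M>0$. The limiting loop gain is $L_\infty=(M/z)\,\mathcal G(A_\infty/z)$.

### B. The kernel with unit loop gain

We next ask which kernel would make $L_\infty$ identically $1$. Under the density $f$, the variable $r-1$ has the beta prime law with parameters $(3/2,1)$. This law is freely infinitely divisible [8]. We need the following form of that fact, which is proved in Appendix A.

**Lemma 1.** There is a function $\mathcal W$, holomorphic off $(-\infty,0]$ and real on $(0,\infty)$, with the following properties. Write $U(\zeta)=\zeta\mathcal W(\zeta)$.

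1. $\mathcal W(\mathcal G(w))=w$ for $w\notin(-\infty,-1]$, so $\mathcal G'\ne0$ there. Also $\mathcal G(\mathcal W(\zeta))=\zeta$ whenever $\operatorname{Im}\zeta>0>\operatorname{Im}\mathcal W(\zeta)$.
2. $\operatorname{Im}U\le0$ on $\mathbb C^+$. Moreover $U(\zeta)<0$ for $\zeta>\mathcal G(0)=2/5$, and $-U(\zeta)\asymp\zeta^{3/5}$ as $\zeta\to+\infty$.
3. $U(\zeta)=1+\tfrac32\zeta\log\zeta+\text{const}\cdot\zeta+o(\zeta)$ as $\zeta\downarrow0$.

Define the target kernel $T_M(s)=M\,U(z/M)$. By property 2, its Nevanlinna representation is

$$
T_M(s)=T_M(0)+\int_{[1,\infty)}\Big(\frac1{s+p}-\frac1p\Big)\,d\nu_M(p), \tag{10}
$$

with $\nu_M\ge0$ and $\int p^{-2}d\nu_M<\infty$. The growth exponent $3/5$ excludes a linear term and shows that $\nu_M$ has infinite support. Apart from the subtracted constants, $T_M$ is a positive mixture of fast adaptation channels.

Property 1 gives

$$
A_\infty(s)-T_M(s)=z\big[\mathcal W(zL_\infty/M)-\mathcal W(z/M)\big]. \tag{11}
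$$

Hence every zero of $1-L_\infty$ off $(-\infty,-1]$ is a zero of $A_\infty-T_M$ of at least the same order.

### C. Upper bound on the number of resonances

We now prove Theorem 2(b). Since $T_M(s)\to M$ as $s\downarrow-1$, Eq. (10) can be rewritten as

$$
-\frac{T_M(s)}{1+s}=-\frac M{1+s}+\int\frac{d\nu_M(p)}{(p-1)(s+p)}.
$$

A channel with $p_k<1$, including $p_0=0$, contributes a positive multiple of $1/(s+p_k)-1/(s+1)$ to $A_\infty/(1+s)$. It follows that

$$
\frac{A_\infty(s)-T_M(s)}{1+s}=\int\frac{d\mu(p)}{s+p}-F(s),
$$

where $\mu\ge0$ has infinite support and $F$ is a real rational function of degree at most $K_f+1$. At distinct resonances $s_1,\dots,s_n$ the left side vanishes, so

$$
\int\frac{d\mu(p)}{(s_j+p)(\bar s_l+p)}=\frac{F(s_j)-F(\bar s_l)}{\bar s_l-s_j}.
$$

The matrix on the left is positive definite. By partial fractions, the matrix on the right has rank at most $K_f+1$. Thus $n\le K_f+1$. ∎

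## VI. Placement of the coherent eigenvalues

This section constructs the channels by interpolating $T_M$. Fix distinct nodes $s_1,\dots,s_K\in\mathbb C^+$ with $\operatorname{Re}s_j>-1/2$, and define

$$
V(s)=\prod_j(s-s_j)(s-\bar s_j),\qquad d\varrho(p)=\frac{p\,d\nu_M(p)}{V(-p)}.
$$

The measure $\varrho$ has finite moments through order $2K-3$. There is therefore a unique monic polynomial $q$ of degree $K-1$ that is $\varrho$-orthogonal to all polynomials of lower degree. For $K=1$ we take $q=1$. Its zeros $p_1,\dots,p_{K-1}$ are simple and lie in $(1,\infty)$.

**Lemma 2.** There are $b_0,\dots,b_{K-1}>0$ and $b_\infty\in\mathbb R$ such that

$$
b_\infty+A_\infty(s)-T_M(s)=\Delta(s):=\frac{V(s)}{s\,q(-s)^2}\int\frac{q(p)^2\,d\varrho(p)}{s+p}. \tag{12}
$$

All coefficients depend continuously on $M$ and the nodes.

**Lemma 3.** If $s_1$ is purely imaginary, then $b_\infty<0$ at $M=2$ and $b_\infty>0$ at some $M=M_1>2$. The value $M_1$ depends only on $K$ and an upper bound for the $|s_j|$.

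Both lemmas are proved in Appendix B. The model has no constant term $b_\infty$, and Lemma 3 lets us remove it by tuning the coupling. From now on, assume $\operatorname{Re}s_1=0$ and $-1/2<\operatorname{Re}s_j\le0$.

*Solving the limiting equations.* Temporarily allow the constant $b_\infty$ in the kernel. For $p\ge0$, each node satisfies $\operatorname{Im}[(s_j+p)(s_j+1)]>0$. Therefore

$$
\operatorname{Im}\frac{b_\infty+A_\infty(s_j)}{1+s_j}<0 \tag{13}
$$

whenever $b_\infty\ge0$. By compactness, there is $\eta>0$ such that (13) holds for all $M\in[2,M_1]$ with $b_\infty(M)\ge-\eta$. Choose a closed subinterval $\mathcal I$ on which $b_\infty\ge-\eta$, with strictly opposite signs at the endpoints. For $M\in\mathcal I$, Eq. (12) and Lemma 1 give $L_\infty(s_j)=1$ for every $j$.

*Passing to finite coupling.* These are $2K$ real equations in the $2K$ unknowns

$$
\vartheta=(b_\infty,b_0,\dots,b_{K-1},p_1,\dots,p_{K-1}).
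$$

Their Jacobian is invertible. Indeed $\mathcal G'\ne0$, so a null vector gives a variation of the kernel that vanishes at the $2K$ zeros of $V$. This variation has denominator $s\prod_k(s+p_k)^2$ and a numerator of degree at most $2K-1$. It vanishes identically, and partial fractions show that the null vector is zero.

By Eq. (9), the finite-$\beta$ equations converge to the limiting ones in $C^1$ with respect to $\vartheta$, uniformly for $M\in\mathcal I$. The implicit function theorem gives continuous solutions $\vartheta_\beta(M)$ converging uniformly to $\vartheta(M)$. For large $\beta$, the component $b_\infty$ still changes sign on $\mathcal I$. At any of its zeros, Eq. (7) defines a network with $K$ positive channels and $L(s_j)=1$. We call these the *constructed networks*.

*Excluding other eigenvalues.* Take any sequence of constructed networks with $\beta\to\infty$. Along a subsequence, $M$ converges to a zero of the limiting $b_\infty$. We consider three regions of $\operatorname{Re}s\ge0$.

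- For large $|s|$, we have $L=O(1/|s|)$ uniformly in $\beta$.
- For small $|s|$ and large $\beta$, the number $w=A/z$ is large and satisfies $|\arg w|\le3\pi/4$. Hence $|L|\le3M\mathcal G_\beta(|w|)<1$.
- Near the remaining compact set, $L\to L_\infty$ uniformly. The integral in Eq. (12) has no zeros off $(-\infty,-1]$. By Eq. (11), the only zeros of $1-L_\infty$ are the nodes and their conjugates, and they are simple.

Hurwitz's theorem now shows that, for large $\beta$, the zeros of $1-L$ in $\operatorname{Re}s\ge0$ are exactly the imaginary nodes and their conjugates, all simple. Taking $s_j=i\omega_j$ proves Theorem 2(a). ∎

*Moving the eigenvalues.* At fixed large $\beta$, the solution $\vartheta_\beta(M)$ is also continuous in the nodes, and the endpoint signs persist. Every sufficiently close set of nodes is therefore realized, on either side of the imaginary axis. As the nodes return to their original positions, a subsequence of the parameters converges to those of a constructed network. This also proves the statement about spectral peaks after Theorem 2.

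## VII. Low-dimensional dynamics

### A. Amplitude equations

We use $d$ resonances as rhythms and the remaining, damped resonances to set their interactions. Let $\Omega_1,\dots,\Omega_d>0$ be rationally independent. Let $P$ be a real monic polynomial of degree $2K$ with simple nonreal roots. Suppose these roots are $\pm i\Omega_j$ together with points of the open left half-plane. As nodes, take $\varepsilon$ times the roots in $\mathbb C^+$, and put $\omega_j=\varepsilon\Omega_j$.

A constructed network then has $2d$ simple imaginary eigenvalues and otherwise stable spectrum. The center manifold and normal form theorems [14] give a locally attracting manifold of dimension $2d$, also for nearby parameters, on which

$$
\dot Z_j=s_jZ_j+Z_j\sum_l\Gamma_{jl}|Z_l|^2+O(|Z|^4),\qquad j=1,\dots,d. \tag{14}
$$

Here $s_j$ is the eigenvalue near $i\omega_j$, and $\Gamma$ is continuous in the parameters. We normalize the amplitudes by $\kappa=\kappa^*(1+y/\beta)$ with $y=\sum_j(Z_j+\bar Z_j)+O(|Z|^2)$.

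Let $h(s)=s/P(s)$, let $\rho_j$ be its residue at $i\Omega_j$, and define

$$
\Gamma^\circ_{jj}=\rho_jh(2i\Omega_j),\qquad
\Gamma^\circ_{jl}=2\rho_j\big[h(i\Omega_j+i\Omega_l)+h(i\Omega_j-i\Omega_l)\big]\quad(l\ne j). \tag{15}
$$

**Lemma 4.** Fix a tolerance. For all sufficiently small $\varepsilon$, and then all sufficiently large $\beta$, every constructed network has a positive multiple of $\Gamma$ within that tolerance of $\Gamma^\circ$.

The proof is in Appendix C. Now move the critical nodes to $i\omega_j+\delta e_j/2$, and take a sequence $\delta\downarrow0$ along which the network parameters converge. Substitute $Z_j=C'\sqrt{\delta I_j}\,e^{i\theta_j}$ in Eq. (14). This gives Eq. (6). By choosing $C'$, we can make $B'$ as close as desired to any given positive multiple of $\operatorname{Re}\Gamma^\circ$. It remains to choose $P$.

### B. Prescribed interactions

To prove Theorem 3(a), let

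$$
S=\{\Omega_j\}\cup\{\Omega_j+\Omega_l:j\le l\},
$$

and, for small $\eta>0$, take

$$
P(s)=\prod_j(s^2+\Omega_j^2)\prod_{\Omega\in S}\prod_{k=1}^2\big[s^2+\Omega^2+\eta(u_{\Omega k}+v_{\Omega k}s)\big].
$$

Here $v_{\Omega k}>0$, and the two factors for each $\Omega$ are distinct. This polynomial is admissible, with $K=d+2|S|=d^2+4d$.

Put $\Pi_\Omega=\prod_k(u_{\Omega k}+i\Omega v_{\Omega k})$. These numbers can be chosen independently anywhere in $\mathbb C\setminus[0,\infty)$. As $\eta\to0$,

$$
\eta^2\rho_j\to X_j=\frac{C_j}{\Pi_{\Omega_j}},\qquad
\eta^2h(i\Omega_j+i\Omega_l)\to Y_{jl}=\frac{C_{jl}}{\Pi_{\Omega_j+\Omega_l}},
$$

where the constants are nonzero and depend only on the frequencies. For $j\ne l$, rational independence gives $\eta^2h(i\Omega_j-i\Omega_l)\to0$.

Thus the $X_j$ and $Y_{jl}=Y_{lj}$ can approximate arbitrary complex values. Choose nonzero values $X_j$ that are pairwise linearly independent over $\mathbb R$. Then solve

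$$
\operatorname{Re}(X_jY_{jj})=B_{jj},\qquad
2\operatorname{Re}(X_jY_{jl})=B_{jl},\qquad
2\operatorname{Re}(X_lY_{jl})=B_{lj}\quad(j<l).
$$

The last two equations are independent real equations for one complex unknown. Hence $\eta^4\operatorname{Re}\Gamma^\circ$ can be made arbitrarily close to $B$. ∎

### C. Attracting tori

To prove Theorem 3(b), choose the frequencies with $\Omega_{j+1}>2\Omega_j$ and take

$$
P(s)=\prod_j(s^2+\Omega_j^2)(s^2+\eta s+4\Omega_j^2),
$$

so that $K=2d$. At $\eta=0$, exactly $2j-2$ of the nonvanishing factors are negative at $i\Omega_j$, and exactly $2j-1$ are negative at $2i\Omega_j$. As $\eta\to0$, therefore, $\rho_j$ has a positive limit and $\eta h(2i\Omega_j)$ has a negative limit. The off-diagonal entries of $\Gamma^\circ$ stay bounded.

For small $\eta$, the matrix $B=\operatorname{Re}\Gamma^\circ$ is strictly diagonally dominant with negative diagonal. Set $e_j=-\sum_lB_{jl}$. The Lotka–Volterra system then has a linearly stable equilibrium at $I=(1,\dots,1)$, which persists for $B'$ near $B$.

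The cubic truncation of Eq. (14) consequently has a torus with rigid rotation and normal contraction rate $\asymp\delta$. In the variables $(I,\theta)$, the remainder is $O(\delta^{3/2})$ in $C^1$. The integral manifold theorem of averaging theory preserves such a torus under perturbations that are $o(\delta)$ in $C^1$ [15]. The torus is normally hyperbolic and attracting in Eq. (2), and $\kappa>0$ on it for small $\delta$. ∎

## VIII. Extensions

### A. Finite networks

The attracting torus persists when the loadings are sampled. In Eq. (2), replace the readout $F\mapsto\lambda\mathbb E[mF(m)]$ by $F\mapsto N^{-1}\sum_in_iF(m_i)$. The latter converges almost surely to the former in the dual norm of $C_b^1$. This follows from the law of large numbers, Arzelà–Ascoli on bounded intervals, and the integrability of $|n|$.

The vector field therefore converges in $C^1$ near the torus. Compact normally hyperbolic manifolds persist under such perturbations in Banach spaces [16].

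Evaluation at $m=m_i$ gives solutions of Eq. (1). It embeds the torus, because near the fixed point the neuron equations contract, so the history of $\kappa$ determines the state. The same argument applies to tangent vectors. Nearby states of the finite network lift to nearby states of Eq. (2), so the image is normally attracting.

Thus, almost surely, every sufficiently large network with $g=0$ has an attracting $d$-torus. For each such network it persists for sufficiently small $g$. We do not claim that this range of $g$ is uniform in $N$.

### B. Random connectivity

For $g>0$, Ref. [7] uses Eq. (4) with $\kappa^*$ replaced by the input standard deviation $\Sigma_h$ and the weight $m^2$ replaced by $1-\alpha+\alpha m^2$. Here $0\le\alpha\le1$ and $1-\alpha\le g^2/\Sigma_h^2$.

This weight is nonnegative, so Theorem 1(b) applies. With $\Sigma_h^2=\beta^3/(3M)$, it changes Eq. (8) by $O(g^2/\beta^2)$. The placement of zeros in Sec. VI therefore holds for that loop gain, evaluated with the fixed-point gains, at every fixed $g$. These are statements about the formula of Ref. [7]. We do not prove that the formula is exact for $g>0$.

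## IX. Discussion

A single peak in the response of every neuron does not limit a population to one rhythm. The single-resonance picture of Ref. [7] holds for any number of slow channels under condition (5). With fast channels and strong coupling, each channel can add a coherent resonance at a prescribed frequency.

This also limits reduced descriptions. The rank-one reduction of Ref. [7] has $K+2$ variables. Any ordinary differential equation that reproduces the linearized overlap dynamics in Theorem 2 needs at least $2K$. The reduction therefore cannot capture these bifurcations when $K\ge3$.

The slow envelopes in Theorem 3 are flexible. The substitution $I_l=\exp(\mathbf k_l\cdot\boldsymbol\xi)$ turns any system $\dot{\boldsymbol\xi}=\sum_l\mathbf c_l\exp(\mathbf k_l\cdot\boldsymbol\xi)$ into a Lotka–Volterra system [17]. Exponential sums approximate every smooth vector field on a compact set. Including the coordinate vectors among the $\mathbf k_l$, the logarithmic powers of the rhythms can thus approximate any trajectory of a smooth flow over a finite interval of slow time.

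The examples establish what the model can do, and we do not propose their parameters as physiological. They lie outside the regime of uniformly slow adaptation emphasized in Ref. [7]. Their oscillations are small, and only a fraction of order $\beta^{-1/2}$ of their neurons is unsaturated. The bound $K_f+1$ is proved only in the strong-coupling limit. The largest number of resonances at finite coupling outside condition (5), and their fate above the chaos threshold, remain open.

## Appendix A: Inverse of the gain transform

We prove Lemma 1 using the continuation method of Refs. [8,9]. Direct integration gives

$$
w\mathcal G(w)=1-\frac{3(\chi\coth\chi-1)}{w},\qquad w=\sinh^2\chi,\quad|\operatorname{Im}\chi|<\pi/2. \tag{A1}
$$

Integration by parts, using $r(r-1)f'=(5/2-2r)f$, gives

$$
w(1+w)\mathcal G'=1-(2w+\tfrac52)\mathcal G,\qquad
(w+\tfrac54)\mathcal G'=-\int_1^\infty\frac{(\frac54-r)f'(r)}{w+r}\,dr. \tag{A2}
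$$

Continue $\mathcal G$ from $\mathbb C^+$ across $(-\infty,-1)$ to

$$
\mathcal O=\mathbb C^+\cup(-\infty,-1)\cup\{\operatorname{Re}w<0,\ \operatorname{Im}w<0\}.
$$

In the added quadrant the continuation is $\widetilde{\mathcal G}(w)=\mathcal G(w)-2\pi if(-w)$. Let $\mathcal D\subset\mathcal O$ be the set where $\operatorname{Im}\widetilde{\mathcal G}<0$. It contains $\mathbb C^+$.

*There are no critical points in $\mathcal D$.* In $\mathbb C^+$, this follows from the second identity in (A2), because $(5/4-r)f'\ge0$. At a critical point with $\operatorname{Im}w\le0$, the first identity gives $\widetilde{\mathcal G}=1/(2w+5/2)$. This has nonnegative imaginary part.

*No boundary value lies in the lower half-plane $\mathbb C^-$.* On the upper side of $[-1,\infty)$ the values are real. On the lower side of $[-1,0)$ they equal

$$
\mathcal G(w)+3\pi(1+w)^{1/2}(-w)^{-5/2},
$$

and are again real. On the negative imaginary axis, $\operatorname{Im}\mathcal G>0$ and $\arg f(-w)\in(-\pi,-3\pi/4)$, so $\operatorname{Im}\widetilde{\mathcal G}>0$. Finally, $\widetilde{\mathcal G}\to\infty$ as $w\to0$ in the quadrant, while $w\widetilde{\mathcal G}\to1$ as $w\to\infty$ by (A1).

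Thus $\widetilde{\mathcal G}:\mathcal D\to\mathbb C^-$ is a proper local biholomorphism, hence a covering. The component containing $\mathbb C^+$ maps conformally onto $\mathbb C^-$. Call its inverse $\mathcal W$.

*Extension across the positive axis.* Follow the boundary from $+\infty$ to $-1$ on the upper side, then back to $0$ on the lower side. On the upper side $\mathcal G'<0$. On both sides of $[-1,0)$, use the coordinate $w=-1/(1+t^2)$, with $t>0$ on the lower side. Equation (A1) becomes

$$
\widetilde{\mathcal G}=(1+t^2)\Big\{3(1+t^2)\big[1+t(\tfrac\pi2+\arctan t)\big]-1\Big\}. \tag{A3}
$$

Its derivative is positive for $t\ge0$. Along the whole arc, $\widetilde{\mathcal G}$ therefore increases from $0$ to $\infty$ with nonzero derivative in a local coordinate. A one-sided neighborhood of the arc lies in $\mathcal D$ and is connected to $\mathbb C^+$.

Hence $\mathcal W$ extends across $(0,\infty)$ with real values, and then to $\mathbb C^+$ by reflection. This proves property 1. It also gives $\mathcal W<0$ for $\zeta>2/5$. Equation (A3) gives $-U\asymp\zeta^{3/5}$, and expanding (A1) at $w=+\infty$ gives property 3.

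*The sign of $\operatorname{Im}U$.* Let $\zeta\in\mathbb C^-$ approach a negative real number. Every limit point of $\mathcal W(\zeta)$ is finite and lies outside $\mathbb C^+$, so $\liminf\operatorname{Im}U\ge0$. On the positive axis $\operatorname{Im}U=0$. The function $U$ is bounded near $0$. It is $o(|\zeta|)$ at infinity, because $\mathcal W\to0$ there. The Phragmén–Lindelöf principle gives $\operatorname{Im}U\ge0$ on $\mathbb C^-$. Reflection completes property 2. ∎

## Appendix B: Interpolation with positive channels

*Proof of Lemma 2.* The quotient $[q(p)-q(-s)]/(s+p)$ is a polynomial in $p$ of degree at most $K-2$. Orthogonality therefore gives

$$
\Delta(s)=\frac{V(s)}{Q(s)}\int\frac{q(p)\,d\varrho(p)}{s+p},\qquad Q(s)=s\,q(-s).
$$

Combining this with Eq. (10),

$$
Q(s)[T_M(s)+\Delta(s)]=Q(s)T_M(0)+\int\Big[\frac{Q(s)V(-p)-V(s)Q(-p)}{(s+p)V(-p)}-\frac{Q(s)}p\Big]d\nu_M(p).
$$

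The integrand is a polynomial in $s$ of bounded degree, so the right side is a polynomial. Thus $T_M+\Delta$ is rational, with at most simple poles at $0$ and the $-p_k$. Both $T_M$ and $\Delta$ are $o(s)$ as $s\to+\infty$, so its polynomial part is a constant $b_\infty$.

Let $\ell_k(p)=q(p)/[(p-p_k)q'(p_k)]$. The residues are

$$
b_0=\frac{V(0)}{q(0)^2}\int\frac{q^2}{p}\,d\varrho>0,\qquad
b_k=\frac{V(-p_k)}{p_k}\int\ell_k\,d\varrho=\frac{V(-p_k)}{p_k}\int\ell_k^2\,d\varrho>0.
$$

The last equality is orthogonality, since $q$ divides $\ell_k^2-\ell_k$.

Finally, $\nu_M$ is $M^2$ times the image of a fixed measure under $t\mapsto1+Mt$. Dominated convergence gives continuity in $M$ and the nodes. ∎

*Proof of Lemma 3.* Write $s_1=i\omega$. The real and imaginary parts of Eq. (12) at $s_1$ give

$$
b_\infty+\sum_{k\ge1}\frac{b_kp_k}{p_k^2+\omega^2}=T_M(0)-\int\frac{\omega^2\,d\nu_M}{p(p^2+\omega^2)},\qquad
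\sum_{k\ge1}\frac{b_k}{p_k^2+\omega^2}\le\int\frac{d\nu_M}{p^2}. \tag{B1}
$$

At $M=2$, the first identity gives $b_\infty\le2U(1/2)<0$.

Now let $M\to\infty$. Equation (10) shows that $U$ is convex on $(0,\infty)$. Property 3 of Lemma 1 then gives

$$
T_M(0)=M-O(\log M),\qquad
\int\frac{d\nu_M}{p^2}=-U'(1/M)\le M[1-U(1/M)]=O(\log M).
$$

The same property shows that, for $s>-1$, the function $T_M(s)$ equals an affine function of $s$ plus $\tfrac32(1+s)\log(1+s)+o(1)$. Taking second divided differences at $0,1,s$ removes the affine part. These differences are the Stieltjes transforms of $d\nu_M/[p(p+1)]$. The continuity theorem for Stieltjes transforms yields

$$
d\nu_M\to\tfrac32(p-1)\,dp\quad\text{vaguely on }[1,\infty). \tag{B2}
$$

By orthogonality, $p_k=\int p\,\ell_k^2\,d\varrho\big/\int\ell_k^2\,d\varrho$. Rescale $\ell_k$ so that its largest coefficient has modulus $1$. Its degree is $K-2$, and $V(-p)\asymp p^{2K}$ on $[1,\infty)$, uniformly for bounded nodes with real part above $-1/2$.

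The numerator is therefore $O(\int p^{-2}d\nu_M)=O(\log M)$. By (B2), the contribution of $[2,3]$ bounds the denominator away from zero. Hence $p_k=O(\log M)$, and (B1) gives

$$
b_\infty\ge M-O(\log^2M),
$$

with the required uniformity. ∎

## Appendix C: Cubic coefficients

We prove Lemma 4. Write the firing rate as $\psi+\varphi$, and put $\xi=m\kappa^*/\beta=\psi+\beta^{-1}\operatorname{artanh}\psi$. Expand $x=\operatorname{artanh}(\psi+\varphi)$ and eliminate the adaptation variables. As identities of Taylor series on the center manifold,

$$
\varphi=R(\partial_t)\Big[\xi y-(1+\partial_t)\big(\psi r^2\varphi^2+(\psi^2+\tfrac13)r^3\varphi^3+\cdots\big)\Big],\qquad
y=\frac{\beta\lambda}{\kappa^*}\,\mathbb E[m\varphi].
$$

Iteration gives $y=L(\partial_t)y+L_2(y,y)+L_3(y,y,y)+\cdots$. At real frequencies, the quadratic kernel is

$$
L_2(\omega,\omega')=-\lambda\,\mathbb E\big[m^2\xi\psi r^2(1+i\omega+i\omega')R(i\omega)R(i\omega')R(i\omega+i\omega')\big]. \tag{C1}
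$$

The terms of $L_3$ contain either $r^3$ and four factors of $R$, or $r^4$ and five factors. On the imaginary axis $|R|\le1/r$. At bounded frequencies, both kernels are therefore bounded by a constant times $\lambda\mathbb E[m^2(1+\xi^2)/r]$. The change of variables in Eq. (8) shows that this is bounded uniformly for large $\beta$ and $M\in[2,M_1]$.

Put $H=1/(1-L)$. At second order, the coefficient of $Z_j^2$ in $y$ is $H(2i\omega_j)L_2(\omega_j,\omega_j)$. Mixed monomials have the corresponding coefficient with a factor of $2$.

At third order, a resonant term $\mathcal N_j$ in $\dot Z_j$ contributes $L'(i\omega_j)\mathcal N_j$ to $L(\partial_t)y$. Solvability at frequency $\omega_j$ gives

$$
\begin{aligned}
-L'(i\omega_j)\Gamma_{jj}&=2L_2(2\omega_j,-\omega_j)\,H(2i\omega_j)\,L_2(\omega_j,\omega_j)+O(1),\\
-L'(i\omega_j)\Gamma_{jl}&=4\sum_\pm L_2(\omega_j\pm\omega_l,\mp\omega_l)\,H(i\omega_j\pm i\omega_l)\,L_2(\omega_j,\pm\omega_l)+O(1).
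\end{aligned}\tag{C2}
$$

The omitted terms involve $L_3$ or $L_2H(0)L_2$. They are uniformly bounded because $L(0)=M\mathcal G_\beta(\beta)\to0$.

Let $\beta\to\infty$ and then $\varepsilon\to0$. By Lemma 3, $M$ stays in an interval independent of $\varepsilon$. It suffices to consider subsequences on which $M\to M_*$. Since $V(\varepsilon s)=\varepsilon^{2K}P(s)$ and $V(-p)\to p^{2K}$, Eq. (12) gives

$$
\Delta(\varepsilon s)=c_1\varepsilon^{2K-1}\frac{P(s)}s\,(1+o(1)),\qquad c_1>0,
$$

locally uniformly for $s\ne0$.

It follows that $A_\infty(\varepsilon s)\to A_*:=T_{M_*}(0)$. This limit is nonnegative, because $\operatorname{Re}A_\infty\ge0$ on the imaginary axis. Lemma 1 then gives $1/M_*\le2/5$, $\mathcal G(A_*)=1/M_*$, and $\mathcal W'(1/M_*)<0$. Thus $L_\infty(\varepsilon s)\to1$, and Eq. (11) yields

$$
1-L_\infty(\varepsilon s)=c_2\,\varepsilon^{2K-1}\frac{P(s)}s\,(1+o(1)),\qquad c_2>0. \tag{C3}
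$$

Every factor $L_2$ displayed in (C2) converges to the same nonzero number,

$$
c_3=-3M_*\int_0^1\frac{\psi^4r^2}{(r+A_*)^3}\,d\psi.
$$

Substituting (C3) and its derivative in (C2) gives

$$
\Gamma=\frac{2c_3^2}{c_2^2}\,\varepsilon^{3-4K}\big(\Gamma^\circ+o(1)\big).
$$

The prefactor is positive, which proves the lemma. ∎
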